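\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Sharp Stepsize Threshold for Local Momentum in Decentralized
Federated Averaging with Strongly Convex Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated averaging with momentum (DFedAvgM), each client takes
$K$ heavy-ball steps with stepsize $\eta$ and momentum $\theta$, and then
averages with its neighbors. We determine when the iterates converge for all
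strongly convex losses with curvature below $L$, assuming exact gradients and
unquantized messages. On every connected graph with at least two clients, the
threshold is $\eta L=2(1-\theta)^2/(1+\theta)+\Theta(\theta/K^2)$, whereas a
single client converges whenever $\eta L\le 2(1-\theta)$. If convergence is
required for all mixing matrices, we give the threshold exactly, through a
necessary and sufficient matrix inequality that applies to every sequential
local optimizer with fixed coefficients. For $K\ge3$ and stepsizes above our
upper bound on the threshold, strong convexity ceases to restrict the dynamics:
on any graph, DFedAvgM can reproduce any compactly supported smooth flow,
including chaotic ones. At a stepsize larger by at most a constant factor, two
clients with a common minimizer can diverge exponentially. For ill-conditioned
problems, avoiding this divergence multiplies the worst-case number of
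communication rounds by $\Theta(\min\{K,1/(1-\theta)\})$. Moreover, no local
optimizer of the above kind that always converges improves on plain gradient
steps, to first order in the inverse condition number.
\end{abstract}

\section{Introduction}\label{sec:intro}
Federated averaging (FedAvg) \cite{mcmahan} trains one model on data held by
many clients. It saves communication by letting every client take several
optimization steps before the models are averaged. Sun, Li and Wang \cite{sun}
removed the server from this scheme and added momentum. In their algorithm,
DFedAvgM, a client starts each round at rest, runs $K$ steps of the heavy-ball
method \cite{polyak}, and averages the result with its neighbors in a graph.

The analysis in \cite{sun} bounds the gradient norm for small stepsizes and
uniformly bounded gradients. The experiments there report that DFedAvgM needs a
smaller learning rate than its competitors, and that more local epochs can
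prevent convergence. The existing theory does not locate such a boundary, even
for strongly convex losses. There, both ingredients are understood separately.
Averaging without momentum converges if $\eta L<2$, and heavy ball without
averaging converges if $\eta L<2(1-\theta)$ \cite{ghadimi}.

This paper studies two questions about their combination. 1) \emph{For exactly
which parameters does DFedAvgM converge, and what happens for the others?}
2) \emph{Can local momentum, or any other local update rule, save communication
rounds while keeping the guarantee of convergence?}

\subsection{Our Contributions}
We answer these questions for smooth, strongly convex, heterogeneous clients
with exact gradients and unquantized messages. Put
\[
h_\infty:=\frac{2(1-\theta)^2}{1+\theta}.
\]
\begin{itemize}[leftmargin=*]
\item \textbf{The threshold.} A sequential local rule with fixed coefficients
converges for all clients and all mixing matrices if and only if one explicit
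$K\times K$ matrix is positive semidefinite (Theorem~\ref{th:criterion}). For
DFedAvgM the threshold is the least eigenvalue of a tridiagonal pencil. On each
individual graph, including the complete graph of FedAvg, the threshold for
$\eta L$ is $h_\infty+\Theta(\theta/K^2)$ (Theorem~\ref{th:threshold}).
Averaging the momentum instead of resetting it leads to the same constant
$h_\infty$ (Proposition~\ref{pr:avg}).

\item \textbf{The dynamics beyond it.} If $K\ge3$ and
$\eta L>h_\infty+650\,\theta/K^2$, then on every graph a round of DFedAvgM can
realize any smooth map that is close to the identity and equals it outside a
ball. If also $\eta L\le2(1-\theta)$, the run started at the origin follows this
map up to exponentially decaying errors, although each client alone would
converge (Theorem~\ref{th:universal}).

\item \textbf{The cost in communication.} No local rule of the above kind that
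always converges beats gradient descent to first order in the inverse condition
number (Theorem~\ref{th:noacc}). Heavy ball is strictly worse. For large
condition numbers, the stepsizes that rule out exponential divergence need
$\Theta(\min\{K,1/(1-\theta)\})$ times as many rounds as the method without
momentum (Theorem~\ref{th:cost}).
\end{itemize}

The main new tool is that \emph{client drift acts as a clock}. In every round a
client moves toward its own minimizer, and averaging moves it back. Its position
along this path records how many local steps it has taken. A fixed convex loss
can read that position and present a different curvature at each step. Federated
averaging must therefore tolerate losses that vary in time, although no loss
actually does.

\subsection{More Related Works}
\textbf{Federated Learning with Momentum}. Local momentum is reset in \cite{sun}
and averaged in \cite{yu,liu}. These works give sufficient conditions only. For
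example, \cite{yu} requires $\eta L=\mathcal O((1-\theta)^2)$ and
$\eta LK=\mathcal O(1-\theta)$. The methods of \cite{mime,cheng} use a global
momentum vector that is frozen during the local steps, and our results do not
concern them. Without momentum, FedAvg and decentralized SGD have been analyzed
as contractive iterations with a biased limit \cite{pathak,malinovsky,versini}.
Charles and Rush \cite{charles} showed that the FedAvg update need not be a
gradient field.

\textbf{The Heavy-Ball Method}. Heavy ball can cycle on a single strongly convex
function \cite{lessard}, and it does not accelerate on this class
\cite{goujaud}. For one ill-conditioned loss, the largest convergent value of
$\eta L$ has order $1-\theta$ \cite{ghadimi,kliu}. Our counterexamples occur at
order $(1-\theta)^2+K^{-2}$. The constant $h_\infty$ is the value given by the
circle criterion for time-varying feedback; see \cite{lessard,ugrinovskii} for
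this approach to heavy ball. Yuan and Ma \cite{yuan} and Attia and Koren
\cite{attia} proved that Nesterov's method is exponentially sensitive to its
initial point by prescribing the curvature along a trajectory. We use that idea
too. In our setting, averaging makes the trajectory repeat forever.

\textbf{Contractive Runge--Kutta Methods}. The matrix in
Theorem~\ref{th:criterion} is known in numerical analysis. It comes from the
algebraic stability of Burrage and Butcher \cite{burrage} and Crouzeix
\cite{crouzeix}, in the form given by Dahlquist and Jeltsch \cite{dahlquist}.
That theory contains the identity in Lemma~\ref{le:id}, the perturbation
argument behind Lemma~\ref{le:plane} (for nonautonomous complex test equations),
and the optimality of Euler steps among contractive explicit schemes. Sanz-Serna
and Zygalakis \cite{sanz} applied it to convex gradient systems and built a
convex potential on which one particular scheme is not contractive. A map that
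is not a contraction may still have convergent iterates, as heavy ball on one
client shows. What is new in Theorem~\ref{th:criterion} is that, under federated
averaging, the matrix condition is necessary for convergence itself.

\subsection{Organization}
Section~\ref{sec:problem} gives the assumptions and Section~\ref{sec:alg} the
algorithms. The results are stated in Section~\ref{sec:theory} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:num} evaluates them for one common
choice of parameters, and Section~\ref{sec:end} concludes.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and $e_1,e_2$
is the standard basis of $\RR^2$. The symbol $\otimes$ is the Kronecker product.
For a smooth map $V$, $\|V\|_{C^2}$ is the largest of the suprema of the norms
of $V$, $DV$ and $D^2V$. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.
Unless stated otherwise, sums over $k$ run from $0$ to $K-1$.

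\section{Problem Formulation and Assumptions}\label{sec:problem}
There are $m\ge2$ clients. Client $i$ holds a loss $f_i:\RR^d\to\RR$, and the
common objective is $\frac1m\sum_i f_i$. A number $L>0$ is fixed throughout.

\begin{assumption}\label{as:F}
Each $f_i$ belongs to the class $\FL$ of functions that are $\mu$-strongly
convex and have an $L'$-Lipschitz gradient, for some $0<\mu\le L'<L$.
\end{assumption}

The strict inequality $L'<L$ only removes borderline cases such as gradient
descent with stepsize $2/L$. If $u=x-x'$ and $g=\nabla f(x)-\nabla f(x')$ for
such a function, then the standard inequalities
\begin{equation}\label{eq:coco}
\ip{g}{u}\ge\mu\|u\|^2,\qquad \|g\|^2\le L'\ip{g}{u}
\end{equation}
hold. We do not assume bounded gradients, which would exclude strongly convex
losses. In particular, our counterexamples lie outside the hypotheses of the
theorems in \cite{sun}.

\begin{definition}[Mixing matrix]
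A mixing matrix is a symmetric matrix $W=[w_{il}]\in\RR^{m\times m}$, $m\ge2$,
with nonnegative entries, such that $W\one=\one$ and all eigenvalues of $W$ on
$\one^\perp$ lie in $(-1,1)$.
\end{definition}

The nonzero off-diagonal entries of $W$ are the edges of a connected graph.
FedAvg with full participation is the case $W=\one\one^\top/m$.

\section{Decentralized Federated Averaging}\label{sec:alg}
\subsection{Local Heavy-Ball Steps}
Fix $\eta>0$, $0\le\theta<1$ and $K\ge1$. Given a loss $f$ and a point $x$, a
client sets $y_{-1}=y_0=x$, computes
\begin{equation}\label{eq:hb}
y_{k+1}=y_k-\eta\nabla f(y_k)+\theta(y_k-y_{k-1}),\qquad 0\le k<K,
\end{equation}
and returns $\Phi_f(x):=y_K$. One round of DFedAvgM \cite{sun} is
\begin{equation}\label{eq:round}
x^{t+1}(i)=\sum_{l=1}^m w_{il}\,\Phi_{f_l}(x^t(l)),\qquad 1\le i\le m.
\end{equation}

We recall why a single client converges. Let $p_k=y_{k+1}-y_k$, so that
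$\eta\nabla f(y_k)=\theta p_{k-1}-p_k$. If $\nabla f$ is $L'$-Lipschitz, then
\begin{equation}\label{eq:energy}
f(y_{k+1})+\frac{\theta}{2\eta}\|p_k\|^2\le f(y_k)+\frac{\theta}{2\eta}\|p_{k-1}\|^2
-\Big(\frac{1-\theta}{\eta}-\frac{L'}2\Big)\|p_k\|^2 .
\end{equation}
For $\eta L'<2(1-\theta)$ this gives $f(\Phi_f(x))\le f(x)-c\|\nabla f(x)\|^2$
with $c>0$. Hence the iterates of $\Phi_f$ converge to the minimizer of
$f\in\FL$ whenever $\eta L\le2(1-\theta)$.

\subsection{General Local Rules}
A \emph{local rule} consists of a strictly lower triangular matrix
$H=[H_{kj}]_{0\le k,j<K}$ and a vector $b=(b_0,\dots,b_{K-1})$. It computes
\begin{equation}\label{eq:rule}
y_k=x-\sum_{j<k}H_{kj}\nabla f(y_j)\quad(0\le k<K),\qquad
\Phi_f(x)=y_K=x-\sum_k b_k\nabla f(y_k).
\end{equation}
We always assume that the rule is \emph{sequential}, meaning that each new point
uses the latest gradient: $H_{k,k-1}\ne0$ for $1\le k<K$, and $b_{K-1}\neq0$.
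Gradient descent, heavy ball and Nesterov's method are of this form, with any
predetermined schedule of parameters within the round. We write
$\tau=\sum_kb_k$. On the quadratic $f(x)=ax^2/2$ the rule gives $y_k=P_k(a)x$,
where $P_k$ is a polynomial of degree exactly $k$ and
$P_K(a)=1-\tau a+\mathcal O(a^2)$.

For \eqref{eq:hb} the coefficients are
\begin{equation}\label{eq:psi}
H_{kj}=\eta\sum_{i=0}^{k-j-1}\theta^i,\qquad b_k=\eta\psi_k,\qquad
\psi_k:=\sum_{i=0}^{K-k-1}\theta^i .
\end{equation}
We call $\ell:=\psi_0=\Theta(\min\{K,1/(1-\theta)\})$ the \emph{memory length}.
With $\psi_K=0$, we have for $0\le k<K$
\begin{equation}\label{eq:psifacts}
\psi_k=1+\theta\psi_{k+1},\qquad \psi_{k+1}\le\psi_k\le\ell\le K,\qquad
\psi_k\ge(1-k/K)\,\ell .
\end{equation}

\begin{definition}[Safe rule]
A local rule is \emph{safe on $W$} if the iterates \eqref{eq:round} converge for
every dimension $d$, all $f_1,\dots,f_m\in\FL$ and every initial state.
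\end{definition}

Safety asks only that a limit exist. With heterogeneous clients and a constant
stepsize, the limit is in general not the minimizer, even without momentum
\cite{pathak}.

\section{Convergence Analysis}\label{sec:theory}
We begin with arbitrary local rules. Let $B=\diag(b)$ and
\[
M(L):=\frac2L B+BH+H^\top B-bb^\top .
\]

\begin{theorem}[Exact criterion]\label{th:criterion}
A local rule is safe on every mixing matrix if and only if $M(L)\succeq0$. In
that case the iterates converge linearly to a limit that does not depend on the
initial state. Otherwise there are two $C^\infty$ losses in $\FL$ on $\RR^3$ and
a $2\times2$ mixing matrix for which \eqref{eq:round} has an orbit of period
two.
\end{theorem}

The next result needs safety on just one graph, so it applies in particular to
FedAvg with a server.

\begin{theorem}[No safe rule accelerates]\label{th:noacc}
If a local rule is safe on at least one mixing matrix, then $b_k\le2/L$ for all
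$k$, and
\[
P_K(\mu)\ge1-2K\mu/L\qquad\text{for all }0<\mu<L .
\]
\end{theorem}

Let $\kappa=L/\mu$. When all clients hold the same quadratic of curvature $\mu$
and start from the same point, each round multiplies the error by $P_K(\mu)$.
Local gradient descent with stepsize $2/(L+\mu)$ is safe, and on all
$\mu$-strongly convex $L$-smooth losses it contracts by the factor
$(\frac{\kappa-1}{\kappa+1})^K=1-2K/\kappa+\mathcal O(K^2/\kappa^2)$. It is
therefore optimal among safe rules to first order in $1/\kappa$, including the
constant.

We now turn to DFedAvgM. For a nonzero $p=(p_0,\dots,p_{K-1})\in\RR^K$, put
$p_{-1}=0$ and
\[
\mathcal Q(p):=\frac{\theta\sum_k\psi_k(p_k-p_{k-1})^2+(1-\theta)\sum_kp_k^2}
{\sum_k(\psi_k-\frac12)p_k^2}.
\]
Let $h_K$ be the minimum of $\mathcal Q$. For $K\ge2$, let $h_K'$ be its minimum
subject to $\sum_kp_k=0$.

\begin{theorem}[Threshold of DFedAvgM]\label{th:threshold}
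DFedAvgM is safe on every mixing matrix if and only if $\eta L\le h_K$.
Moreover, on each mixing matrix $W$,
\[
\text{it is safe if}\ \ \eta L\le h_\infty+\frac{\theta}{K^2},\qquad
\text{and it is not safe if}\ \ \eta L>h_\infty+\frac{650\,\theta}{K^2}.
\]
In particular, on each $W$ it is safe for all $K$ if and only if
$\eta L\le 2(1-\theta)^2/(1+\theta)$.
\end{theorem}

The spectral gap does not appear in these bounds, so a better connected graph
does not remove the restriction. The next theorem describes what can happen
above the threshold. It is analogous to Smale's theorem that competitive systems
can carry arbitrary dynamics \cite{smale}. By Lemma~\ref{le:form} below, its
hypothesis on $\eta$ holds whenever $\eta L>h_\infty+650\,\theta/K^2$.

\begin{theorem}[Arbitrary dynamics]\label{th:universal}
Let $K\ge3$ and $\eta L>h_K'$. Fix a mixing matrix $W$ and $n\ge1$. There are
$\delta_0>0$, $C>0$ and $\varrho\in(0,1)$ with the following property. Let
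$V:\RR^n\to\RR^n$ be smooth and vanish outside the unit ball, with
$\delta:=\|V\|_{C^2}\le\delta_0$. Then there are $C^\infty$ losses
$f_1,\dots,f_m\in\FL$ on $\RR^{2n+1}$ such that the first $n$ coordinates
$\xi^t$ of the average model $\frac1m\sum_ix^t(i)$ of DFedAvgM behave as
follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each $\xi$ in the unit ball there is an initial state with $\xi^0=\xi$
and $\xi^{t+1}=\xi^t+V(\xi^t)$ for all $t\ge0$.
\item If also $\eta L\le2(1-\theta)$, then the run in which all clients start at
the origin satisfies
\[
\|\xi^{t+1}-\xi^t-V(\xi^t)\|\le C\delta\varrho^t\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

Take any smooth vector field supported in the unit ball. For small
$\varepsilon$, the time-$\varepsilon$ map of its flow has the form
$\mathrm{id}+V$ with $\|V\|_{C^2}=\mathcal O(\varepsilon)$. By (i), DFedAvgM
reproduces this flow exactly at the times $\varepsilon t$. One example is a
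rescaled Lorenz system, cut off outside its trapping region.

For a simpler example, let $n=2$ and $\|z\|=1/4$, and let $\mathrm{id}+V$ rotate
the disc of radius $1/2$ around $z$ by a small angle. In (i), the orbit of
$\xi=0$ circles forever. In (ii), $\|\xi^t-z\|$ stays within
$C\delta/(1-\varrho)$ of $1/4$, so the increments do not tend to zero and the
run from the origin does not converge either.

The oscillations constructed for
Theorems~\ref{th:criterion}--\ref{th:universal} may be small compared with the
distances between the clients' minimizers. The next theorem has no such
limitation. Note that $1/\ell^2=\Theta(h_\infty+\theta/K^2)$, so $200/\ell^2$ is
within a constant factor of the threshold.

\begin{theorem}[Cost of momentum]\label{th:cost}
Let $\ell=(1-\theta^K)/(1-\theta)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\eta L>200/\ell^2$, there are $f_1,f_2\in\FL$ on $\RR$ with a common
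minimizer such that DFedAvgM with $W=\one\one^\top/2$, started at the origin,
diverges exponentially.
\item If $\eta L\le200/\ell^2$ and $\kappa=L/\mu\ge400K/\ell$, then
$P_K(\mu)\ge1-200K/(\kappa\ell)$.
\item If $\eta L=1/(3\ell^2)$, then for every $W$ and all $\mu$-strongly convex
$L$-smooth losses, \eqref{eq:round} has a unique fixed point. Each round
multiplies the squared distance to it by at most $1-(3+12\kappa\ell/K)^{-1}$,
where $\kappa=L/\mu$.
\end{enumerate}
\end{theorem}

Suppose that $\kappa\ge400K/\ell$, and that $\eta$ must keep the iterates
bounded for all losses in $\FL$ and all mixing matrices. By
Theorem~\ref{th:cost}, the best such $\eta$ needs
\[
\Theta\Big(\ell\cdot\frac{\kappa}{K}\log\frac1\epsilon\Big)
\]
rounds in the worst case to reduce the distance to the limit by a factor
$\epsilon\le1/2$. Without momentum, $\ell=1$. Local momentum thus multiplies the
worst-case communication cost by its memory length. When $K\le1/(1-\theta)$, it
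cancels the whole benefit of the local steps.

Finally, the reset is not the cause of the threshold. Consider the variant of
\cite{yu,liu} in which the clients mix both $y_K$ and $y_K-y_{K-1}$ with $W$,
and use the results as $y_0$ and $y_0-y_{-1}$ in the next round.

\begin{proposition}[Averaged momentum]\label{pr:avg}
Let $0<\theta<1$. If $\eta L\le h_\infty$, this variant converges for all $K$,
all $W$, all losses in $\FL$ and all initial states. If $W=\one\one^\top/m$ and
\[
\eta L>h_\infty+\frac{4\theta}{1+\theta}\Big(1-\cos\frac\pi K\Big),
\]
it has an orbit of period two for some losses in $\FL$ on $\RR^3$.
\end{proposition}

\section{Proofs}\label{sec:proofs}
\subsection{Technical Lemmas}
Given vectors $u_0,g_0,\dots,g_{K-1}$, define
\begin{equation}\label{eq:ug}
u_k=u_0-\sum_{j<k}H_{kj}g_j\quad(0\le k<K),\qquad u_K=u_0-\sum_kb_kg_k .
\end{equation}
If $g_k=A_ku_k$ for square matrices $A_k$, then $u_K=Ju_0$ for a matrix
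$J=J(A_0,\dots,A_{K-1})$ that is a polynomial in the $A_k$. We also write
$\sigma_L(g,u)=\ip{g}{u}-\|g\|^2/L$.

\begin{lemma}[\cite{dahlquist,sanz}]\label{le:id}
Under \eqref{eq:ug},
\[
\|u_K\|^2=\|u_0\|^2-2\sum_kb_k\,\sigma_L(g_k,u_k)-\sum_{k,j}M(L)_{kj}\ip{g_k}{g_j}.
\]
\end{lemma}

\begin{lemma}\label{le:matrix}
If $\sigma_{L'}(g,u)>0$ and $r=L'u-g$, then $A=L'I-rr^\top/\ip{r}{u}$ is a well
defined symmetric matrix with eigenvalues in $(0,L']$, and $Au=g$.
\end{lemma}

\begin{lemma}\label{le:plane}
Let $v\in\RR^K$ satisfy $v^\top M(L')v<0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There are symmetric $2\times2$ matrices $A_k$ with eigenvalues in
$(0,L']$, arbitrarily close to $\diag(0,L')$, such that $\|Je_1\|>1$.
\item If also $b^\top v=0$ and $\tau>0$, there are such matrices with
$Je_1=e_1$ instead. Along the trajectory from $u_0=e_1$, all $u_k$ are nonzero,
and $u_k$ is not parallel to $e_1$ whenever $(Hv)_k\ne0$.
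\end{enumerate}
\end{lemma}

The next lemma turns losses that depend on the step into fixed losses, at the
price of one more coordinate $s$.

\begin{lemma}[Drift as a clock]\label{le:clock}
Fix a local rule, a mixing matrix $W$, a radius $R>0$, and symmetric matrices
$A_{i,k}\in\RR^{d\times d}$ with eigenvalues in $(0,L)$. There are $\delta_1>0$,
$t_1\ge0$ and $s^*\in\RR^m$ with the following property. For all smooth
$\varphi_0,\dots,\varphi_{K-1}:\RR^d\to\RR$ with
$\delta':=\max_k\|\varphi_k\|_{C^2}\le\delta_1$, there are $C^\infty$ losses
$f_i(y,s)$ in $\FL$ on $\RR^d\times\RR$ such that
$\|\nabla_yf_i(y,s)\|\le L\|y\|+\delta'$ everywhere, and such that the statement
\begin{equation}\label{eq:sched}
\text{at local step $k$ of client $i$,}\quad
\nabla_yf_i=A_{i,k}y+\nabla\varphi_k(y)\quad\text{provided }\|y\|\le R
\end{equation}
holds for all $i$ and $k$
\begin{enumerate}[label=(\roman*),leftmargin=*]
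\item in every round, if the initial $s$-coordinates of the clients are $s^*$;
\item in every round $t\ge t_1$, if $\tau>0$ and the initial $s$-coordinates are
zero.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:form}
For the heavy-ball rule, $M(L)\succeq0$ if and only if $\eta L\le h_K$. If
$K\ge2$ and $\eta L>h_K'$, then $v^\top M(L)v<0$ for some $v$ with $b^\top v=0$.
Furthermore, $h_K\ge h_\infty+\theta/K^2$ for all $K$, and
$h_K'\le h_\infty+650\,\theta/K^2$ for $K\ge3$.
\end{lemma}

\subsection{Proof of Technical Lemmas}
\subsubsection{Proof of Lemma \ref{le:id}}
We have $\|u_K\|^2=\|u_0\|^2-2\sum_kb_k\ip{g_k}{u_0}+\sum_{k,j}b_kb_j\ip{g_k}{g_j}$.
It remains to substitute
\[
\ip{g_k}{u_0}=\sigma_L(g_k,u_k)+\|g_k\|^2/L+\sum_{j<k}H_{kj}\ip{g_k}{g_j}.
\]

\subsubsection{Proof of Lemma \ref{le:matrix}}
Since $L'u=r+g$, we have $L'\ip{r}{u}=\|r\|^2+L'\sigma_{L'}(g,u)>\|r\|^2$. Hence
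$\ip ru>0$, and the eigenvalues of $A$ are $L'$ and $L'-\|r\|^2/\ip ru>0$.
Finally, $Au=L'u-r=g$.

\subsubsection{Proof of Lemma \ref{le:plane}}
Write $M=M(L')$ and $\alpha_k=v_k(Hv)_k+v_k^2/L'$. Then
$2\sum_kb_k\alpha_k=v^\top Mv+(b^\top v)^2$. For a constant $\gamma>0$ and a
small $\varepsilon>0$, set
\[
u_0=e_1,\qquad g_k=\varepsilon^2(\alpha_k+\gamma)e_1+\varepsilon v_ke_2 .
\]
By \eqref{eq:ug}, $u_k=(1+\mathcal O(\varepsilon^2))e_1-\varepsilon(Hv)_ke_2$
for $k<K$. Therefore
$\sigma_{L'}(g_k,u_k)=\gamma\varepsilon^2+\mathcal O(\varepsilon^4)>0$.
Lemma~\ref{le:matrix} gives matrices $A_k$ with $A_ku_k=g_k$, and its formula
shows that $A_k\to\diag(0,L')$ as $\varepsilon\to0$. By construction,
$Je_1=u_K$.

For (i), Lemma~\ref{le:id} gives
$\|u_K\|^2=1-\varepsilon^2(2\gamma\tau+v^\top Mv)+\mathcal O(\varepsilon^4)$.
This exceeds $1$ if first $\gamma$ and then $\varepsilon$ is chosen small. For
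(ii), choose $\gamma=-v^\top Mv/(2\tau)>0$. Then $\sum_kb_kg_k=0$ exactly, so
$u_K=e_1$. The claims about $u_k$ follow from the expression above.

\subsubsection{Proof of Lemma \ref{le:clock}}
\emph{The clock.} The polynomials $P_0,\dots,P_{K-1}$ have different degrees. We
can therefore fix $a\in(0,L)$ at which their values are distinct. If $\tau>0$,
we take $a$ so small that also $0<P_K(a)<1$. Choose $\zeta\in\one^\perp$ with no
zero entry. The vector $(I-P_K(a)W)\zeta$ lies in $\one^\perp$, which is the
range of $W-I$. So there is $c\in\RR^m$ with $(W-I)c=(I-P_K(a)W)\zeta$, that is,
\begin{equation}\label{eq:fix}
W\big(c+P_K(a)\zeta\big)=c+\zeta .
\end{equation}
For each $i$, the $K$ numbers $z_{i,k}=c_i+P_k(a)\zeta_i$ are distinct. Choose
smooth functions $\chi_{i,k}:\RR\to[0,1]$ that equal $1$ near $z_{i,k}$ and
whose supports are compact and, for fixed $i$, pairwise disjoint.

\emph{The losses.} Let $\omega_0:\RR\to[0,1]$ be smooth, equal to $1$ on
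$(-\infty,1]$ and to $0$ on $[2,\infty)$. For $T>0$ with $e^T>R$, put
$\omega(y)=\omega_0(T^{-1}\log\|y\|)$ and $\omega(0)=1$. This function is smooth
and compactly supported. It equals $1$ for $\|y\|\le e^T$, and
$\|y\|\|\nabla\omega\|+\|y\|^2\|\nabla^2\omega\|=\mathcal O(1/T)$ uniformly as
$T\to\infty$. For $S\ge1$ define
\begin{align*}
G_{i,k}(y)&=\tfrac12\,\omega(y)\ip{y}{(A_{i,k}-aI)y}+\varphi_k(y),\\
f_i(y,s)&=\tfrac a2\|y\|^2+\tfrac a2(s-Sc_i)^2+\sum_k\chi_{i,k}(s/S)\,G_{i,k}(y).
\end{align*}
Choose $\nu>0$ such that $a$ and all eigenvalues of the $A_{i,k}$ lie in
$[2\nu,L-2\nu]$. At each point at most one term of the sum is active. Hence
$\nabla^2_{yy}f_i$ is a convex combination of $aI$ and one $A_{i,k}$, up to an
error of norm $\mathcal O(L/T)+\delta'$. Fix $T$ and $\delta_1$ so that this
error is at most $\nu/2$.

The functions $G_{i,k}$ and their gradients are now bounded, uniformly over the
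allowed $\varphi_k$. Thus $\nabla^2_{ys}f_i=\mathcal O(1/S)$ and
$\partial_s^2f_i=a+\mathcal O(1/S^2)$. For large $S$ we obtain
$\nu I\preceq\nabla^2f_i\preceq(L-\nu)I$, so $f_i\in\FL$. Since
$\|\nabla_yf_i(0,s)\|\le\delta'$, the gradient bound follows as well.

\emph{Reading the clock.} Put $z=s/S$. Then
\[
S^{-1}\partial_sf_i=a(z-c_i)+S^{-2}\sum_k\chi_{i,k}'(z)G_{i,k}(y).
\]
The last term is $\mathcal O(S^{-2})$ everywhere. For $z$ near $z_{i,k}$ it
vanishes, and there $\nabla_yf_i=A_{i,k}y+\nabla\varphi_k(y)$ for $\|y\|\le R$.

Let $z^*=c+\zeta$ and $s^*=Sz^*$. Suppose a round starts from $z^*$. By
induction on $k$, client $i$ has $z=z_{i,k}$ at step $k$, whatever its
$y$-coordinates are, and it ends with $z=c_i+P_K(a)\zeta_i$. By \eqref{eq:fix},
the next round starts from $z^*$ again. This proves (i).

For (ii), let $z^t\in\RR^m$ be the clock values at the start of round $t$. At
step $k\le K$ of that round, client $i$ has
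$z=c_i+P_k(a)(z^t_i-c_i)+\mathcal O(S^{-2})$. Using \eqref{eq:fix}, we get
$z^{t+1}-z^*=P_K(a)W(z^t-z^*)+\mathcal O(S^{-2})$. Since $z^0=0$,
\[
\|z^t-z^*\|\le P_K(a)^t\|z^*\|+\mathcal O(S^{-2}).
\]
If $t_1$ and $S$ are large enough, then in all rounds $t\ge t_1$ the value at
step $k$ lies in the neighborhood of $z_{i,k}$ on which $\chi_{i,k}=1$. Neither
choice depends on the $\varphi_k$.

\subsubsection{Proof of Lemma \ref{le:form}}
For $v\in\RR^K$, put $y_k=-(Hv)_k$ for $k<K$, $y_K=-b^\top v$, and
$p_k=y_{k+1}-y_k$. This is the heavy-ball trajectory from $y_{-1}=y_0=0$ with
gradients $v_k$. Hence $\eta v_k=\theta p_{k-1}-p_k$, the map $v\mapsto p$ is a
linear bijection, and $b^\top v=-\sum_kp_k$. By definition,
\[
v^\top M(L)v=\frac2{\eta L}\sum_k\psi_k(p_k-\theta p_{k-1})^2
+2\sum_k\psi_k(p_k-\theta p_{k-1})y_k-y_K^2 .
\]
We use $\theta\psi_{k+1}=\psi_k-1$ in both sums. The identity
\[
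(p_k-\theta p_{k-1})^2=\theta(p_k-p_{k-1})^2+(1-\theta)(p_k^2-\theta p_{k-1}^2)
\]
shows that the first sum is the numerator of $\mathcal Q(p)$. The second sum
equals
\[
\sum_kp_k(\psi_ky_k-\theta\psi_{k+1}y_{k+1})=\sum_kp_ky_k-\sum_k(\psi_k-1)p_k^2 .
\]
Since $2\sum_kp_ky_k=y_K^2-\sum_kp_k^2$, we conclude for $v\ne0$ that
\[
v^\top M(L)v=2\Big(\frac{\mathcal Q(p)}{\eta L}-1\Big)\sum_k\big(\psi_k-\tfrac12\big)p_k^2 .
\]
This proves the first two claims.

Write $\mathcal Q=\mathcal Q_1+\mathcal Q_2$ according to the two terms of the
numerator. Let $\psi_\infty=1/(1-\theta)$, so that
$h_\infty=(1-\theta)/(\psi_\infty-\frac12)$. As $\psi_k\le\psi_\infty$, we have
$\mathcal Q_2\ge h_\infty$. The Cauchy--Schwarz inequality and the monotonicity
of $\psi_k$ give $\psi_kp_k^2\le K\sum_{j\le k}\psi_j(p_j-p_{j-1})^2$. Summing
over $k$ yields $\mathcal Q_1\ge\theta/K^2$. This proves the lower bound on
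$h_K$.

For the upper bound, let $N=\lfloor K/2\rfloor+1$, so that $2\le N<K$. Take
\begin{equation}\label{eq:test}
p_k=\sin\frac{2\pi(k+1)}{N+1}\quad(0\le k<N),\qquad p_k=0\quad(k\ge N).
\end{equation}
Then $p\ne0$, $\sum_kp_k=0$, and
\[
\sum_k(p_k-p_{k-1})^2=4\sin^2\Big(\frac\pi{N+1}\Big)\sum_kp_k^2\le\frac{16\pi^2}{K^2}\sum_kp_k^2 .
\]
On the support of $p$ we have $j:=K-k\ge K/2$ and
$\psi_k-\frac12\ge\psi_k/2\ge\ell/4$. Hence $\mathcal Q_1\le64\pi^2\theta/K^2$.
The inequality of arithmetic and geometric means gives
$\psi_k^2\ge j^2\theta^{j-1}$. So, on the support,
\[
\frac{1-\theta}{\psi_k-\frac12}-h_\infty
=\frac{\theta^j}{(\psi_k-\frac12)(\psi_\infty-\frac12)}
\le\frac{4\theta^j}{\psi_k^2}\le\frac{4\theta}{j^2}\le\frac{16\theta}{K^2}.
\]
Thus $\mathcal Q_2\le h_\infty+16\theta/K^2$. The claim follows because
$64\pi^2+16<650$.

\subsection{Proof of Theorem \ref{th:criterion}}
Suppose that $M=M(L)\succeq0$. Its diagonal entries are $b_k(2/L-b_k)$, so
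$b_k\ge0$. If $b_k=0$ for some $k<K-1$, then column $k$ of $M$ vanishes, and
$M_{k+1,k}=b_{k+1}H_{k+1,k}$ forces $b_{k+1}=0$. Repeating this contradicts
$b_{K-1}\ne0$. Hence all $b_k$ are positive.

Run the rule on $f\in\FL$ from two points. Let $u_k$ and $g_k$ be the
differences of the iterates and of the gradients. By \eqref{eq:coco},
$\sigma_L(g_k,u_k)\ge(1-L'/L)\mu\|u_k\|^2$. Lemma~\ref{le:id} then gives
\[
\|u_K\|^2\le\big(1-2b_0\mu(1-L'/L)\big)\|u_0\|^2 .
\]
So every $\Phi_{f_i}$ is a strict contraction. Since $W$ has operator norm $1$,
the round map \eqref{eq:round} is a strict contraction of $(\RR^d)^m$, and
Banach's fixed point theorem applies.

Conversely, suppose that $v^\top M(L)v<0$ for some $v$. The same inequality
holds for some $L'<L$. Take matrices $A_k$ from Lemma~\ref{le:plane}(i), so
close to $\diag(0,L')$ that $u:=Je_1$ is close to $e_1$. The function
\[
\beta\mapsto\|e_1+\beta u\|-(1-\beta)\|u\|
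\]
is negative at $0$ and positive at $1$. Let $\beta\in(0,1)$ be a zero. Two
vectors of equal length are exchanged by a reflection, so there is a symmetric
orthogonal matrix $O$ with
\[
\beta u+(1-\beta)Ou=-e_1,\qquad\text{and hence}\qquad (1-\beta)u+\beta Ou=-Oe_1 .
\]
Let $W$ have diagonal entries $\beta$ and off-diagonal entries $1-\beta$. This
is a mixing matrix. Apply Lemma~\ref{le:clock}(i) with $A_{1,k}=A_k$,
$A_{2,k}=OA_kO$ and $\varphi_k=0$, and with $R$ larger than all $\|u_k\|$ along
the trajectory from $e_1$. If the $y$-coordinates of the two clients are
$(e_1,Oe_1)$, the local steps send them to $(u,Ou)$, and mixing gives
$-(e_1,Oe_1)$. By linearity, the next round restores the initial state.

\subsection{Proof of Theorem \ref{th:noacc}}
For scalars $a_0,\dots,a_{K-1}$, the function $J(a_0,\dots,a_{K-1})$ is affine
in each variable separately, because $u_k$ depends only on $a_0,\dots,a_{k-1}$.
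Also $J(0)=1$.

Suppose that $J<-1$ somewhere on $[0,L]^K$. By continuity, $J=-1$ at some point
of the connected set $(0,L)^K$. Apply Lemma~\ref{le:clock}(i) to the given $W$,
with $d=1$, $A_{i,k}=a_k$, $\varphi_k=0$ and a large $R$. The $y$-coordinates
then alternate between $\one$ and $-\one$, which contradicts safety. Hence
$J\ge-1$ on $[0,L]^K$.

Taking $a_k=L$ and all other variables zero gives $1-b_kL\ge-1$. Next, let the
$a_k$ be independent, equal to $L$ with probability $\mu/L$ and to $0$
otherwise. Since $J$ is affine in each variable,
\[
P_K(\mu)=J(\mu,\dots,\mu)=\EE J(a_0,\dots,a_{K-1})\ge2(1-\mu/L)^K-1\ge1-2K\mu/L .
\]

\subsection{Proof of Theorem \ref{th:threshold}}
Theorem~\ref{th:criterion} and Lemma~\ref{le:form} give the exact condition
$\eta L\le h_K$, and also safety for $\eta L\le h_\infty+\theta/K^2$.

Now let $\eta L>h_\infty+650\,\theta/K^2$. If $K\le2$, the inequality
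$h_\infty\ge2-6\theta$ shows that $b_{K-1}=\eta>2/L$, and
Theorem~\ref{th:noacc} rules out safety on any $W$. If $K\ge3$, then
$\eta L>h_K'$ by Lemma~\ref{le:form}. We apply Theorem~\ref{th:universal}(i),
whose proof below does not use the present theorem, to the rotation described
after its statement. This gives a run on $W$ that does not converge. The last
claim follows by letting $K\to\infty$.

\subsection{Proof of Theorem \ref{th:universal}}
In this proof, $C$ denotes constants that do not depend on $V$.

\emph{Step 1: a linear trajectory that returns to its start.} Choose $L'<L$ with
$\eta L'>h_K'$. By Lemma~\ref{le:form} applied with $L'$, the set of
$v\in b^\perp$ with $v^\top M(L')v<0$ is nonempty and open in $b^\perp$. Row
$K-2$ of $H$ is nonzero because $K\ge3$. It is not a multiple of $b$, because its
last entry vanishes. So we can choose such a $v$ with $(Hv)_{K-2}\ne0$.
Lemma~\ref{le:plane}(ii) gives matrices $A_k$ and nonzero vectors $u_k\in\RR^2$
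such that $u_{-1}=u_0=u_K=e_1$, $u_{K-2}$ is not parallel to $e_1$, and
\begin{equation}\label{eq:base}
\eta A_ku_k=(1+\theta)u_k-\theta u_{k-1}-u_{k+1}.
\end{equation}
The matrix $J$ is upper triangular with $J_{11}=1$, and we can make $J_{22}$
arbitrarily close to $P_K(L')$. If $\eta L\le2(1-\theta)$, then
\eqref{eq:energy} applied to $L'x^2/2$ gives $|P_K(L')|<1$. In that case we
arrange that $|J_{22}|<1$.

\emph{Step 2: the target trajectory.} Since $u_{K-2}$ is not parallel to $e_1$,
there is $q\in\RR^2$ with
\[
\ip{q}{u_{K-2}}=0,\qquad \ip{q}{e_1}=\ip{u_{K-1}}{e_1}.
\]
Put $q_k=0$ for $k\le K-2$, $q_{K-1}=q$ and $q_K=e_1$. In
$\RR^{2n}=\RR^2\otimes\RR^n$ define
\[
y_k(\xi)=u_k\otimes\xi+q_k\otimes V(\xi),\qquad \xi\in\RR^n .
\]
This sequence starts at rest from $e_1\otimes\xi$ and ends at
$e_1\otimes(\xi+V(\xi))$. By \eqref{eq:base}, it is the heavy-ball trajectory
for the step-dependent gradients $(A_k\otimes I)y+\nabla\varphi_k(y)$, provided
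that
\begin{equation}\label{eq:need}
\nabla\varphi_k(y_k(\xi))=r_k\otimes V(\xi),\qquad
r_k:=\eta^{-1}\big((1+\theta)q_k-\theta q_{k-1}-q_{k+1}\big)-A_kq_k .
\end{equation}
The symmetry of $A_k$ and \eqref{eq:base} give
\[
\eta\ip{r_k}{u_k}=\ip{q_k}{\theta u_{k-1}+u_{k+1}}-\ip{\theta q_{k-1}+q_{k+1}}{u_k}.
\]
The right side is zero for $k\le K-3$. It equals $-\ip{q}{u_{K-2}}=0$ for
$k=K-2$, and $\ip q{e_1}-\ip{e_1}{u_{K-1}}=0$ for $k=K-1$. Thus $r_k\perp u_k$
for all $k$. This orthogonality lets us solve \eqref{eq:need} although $V$ need
not be a gradient.

\emph{Step 3: the potentials.} Fix $k$, and let $\hat u\in\RR^2$ be a unit
vector orthogonal to $u_k$. Write
\[
y=u_k\otimes\alpha+\hat u\otimes\beta\quad(\alpha,\beta\in\RR^n),\qquad
q_k=\lambda_1u_k+\lambda_2\hat u,\qquad r_k=\lambda_3\hat u .
\]
At $y_k(\xi)$ we have $\alpha=\xi+\lambda_1V(\xi)$ and $\beta=\lambda_2V(\xi)$.
For small $\delta$, the map $\mathrm{id}+\lambda_1V$ is a diffeomorphism of
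$\RR^n$, and $U:=V\circ(\mathrm{id}+\lambda_1V)^{-1}$ satisfies
$\|U\|_{C^2}\le C\delta$. Let $\omega_1$ be a fixed smooth, compactly supported
function that equals $1$ on the unit ball. Define
\[
\varphi_k(y)=\lambda_3\,\omega_1(\beta)\Big(\ip{\beta}{U(\alpha)}-\frac{\lambda_2}2\|U(\alpha)\|^2\Big).
\]
Then $\|\varphi_k\|_{C^2}\le C\delta$. At $y_k(\xi)$ we have $U(\alpha)=V(\xi)$
and, for small $\delta$, $\|\beta\|<1$. At this point, therefore,
\[
\partial_\alpha\varphi_k=\lambda_3\,DU(\alpha)^\top\big(\beta-\lambda_2U(\alpha)\big)=0,
\qquad \partial_\beta\varphi_k=\lambda_3V(\xi).
\]
Since $\beta=(\hat u^\top\otimes I)y$, this is \eqref{eq:need}.

\emph{Step 4: proof of (i).} Let $F$ be the round map on $(\RR^{2n})^m$ in which
every client uses the gradient $(A_k\otimes I)y+\nabla\varphi_k(y)$ at step $k$.
Steps 2 and 3 show that
\begin{equation}\label{eq:inv}
F(\one\otimes e_1\otimes\xi)=\one\otimes e_1\otimes(\xi+V(\xi))\qquad\text{for all }\xi .
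\end{equation}
Choose $R$ so that such a local run stays in the ball of radius $R$ whenever it
starts in the ball of radius $3$ and $\max_k\|\varphi_k\|_{C^2}\le1$. Apply
Lemma~\ref{le:clock} with $A_{i,k}=A_k\otimes I$, decreasing $\delta_0$ as
needed. Let $Y^t$ collect the $y$-coordinates of all clients. If
\eqref{eq:sched} holds in round $t$ and all clients start that round with
$\|y\|\le3$, then $Y^{t+1}=F(Y^t)$.

The diffeomorphism $\mathrm{id}+V$ fixes every point outside the unit ball, so
it maps the unit ball to itself. Starting from $Y^0=\one\otimes e_1\otimes\xi$
and $s^*$, we obtain (i) from \eqref{eq:inv} and Lemma~\ref{le:clock}(i).

\emph{Step 5: proof of (ii).} Let $E=\{\one\otimes e_1\otimes\xi:\xi\in\RR^n\}$,
and let $\Pi$ be the orthogonal projection onto $E$. Then
$\Pi Y^t=\one\otimes e_1\otimes\xi^t$. By the chain rule,
$\|DF-\mathcal A\|\le C\delta$ everywhere, where
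$\mathcal A=W\otimes J\otimes I$.

The eigenvalue $1$ of $W\otimes J$ is simple, with eigenvector
$\one\otimes e_1$, and all its other eigenvalues have modulus less than $1$.
Hence $\mathcal A$ induces a map of spectral radius less than $1$ on the
quotient by $E$. So there is a seminorm $|\cdot|_*$, equivalent to the distance
from $E$, with $|\mathcal AY|_*\le\varrho_0|Y|_*$ for some $\varrho_0<1$. Put
$\varrho=(1+\varrho_0)/2$. By \eqref{eq:inv}, $F(\Pi Y)\in E$. For small
$\delta$ it follows that
\begin{equation}\label{eq:attract}
|F(Y)|_*=|F(Y)-F(\Pi Y)|_*\le(\varrho_0+C\delta)|Y|_*\le\varrho|Y|_*,\qquad
\|\Pi F(Y)-F(\Pi Y)\|\le C|Y|_* .
\end{equation}

Now start all clients at the origin. The gradient bound in Lemma~\ref{le:clock}
gives $\|Y^t\|\le C\delta$ for $t\le t_1$, so (ii) holds for $t<t_1$. Consider
the orbit of $Y^{t_1}$ under $F$. By \eqref{eq:inv} and \eqref{eq:attract}, it
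satisfies
\[
|Y^t|_*\le C\delta\varrho^t,\qquad \|\xi^{t+1}-\xi^t-V(\xi^t)\|\le C\delta\varrho^t .
\]
Consequently $\|\xi^{t+1}\|\le\max\{1,\|\xi^t\|\}+C\delta\varrho^t$, and
$\|\xi^t\|\le1+C\delta$ for all $t$. For small $\delta_0$, every client thus has
$\|y\|\le3$ along this orbit. By Lemma~\ref{le:clock}(ii) and induction, the
orbit coincides with the actual run. This proves (ii).

\subsection{Proof of Theorem \ref{th:cost}}
(i) Put $\alpha=200/\ell^2$ and $a=\alpha/\eta<L$. For $0\le\mu<a$ let
\begin{equation}\label{eq:hinge}
f_1(x)=\tfrac a2x_+^2+\tfrac\mu2x_-^2,\qquad f_2(x)=f_1(-x).
\end{equation}
The round map $\frac12(\Phi_{f_1}+\Phi_{f_2})$ is odd and positively
homogeneous. It is therefore multiplication by a number $\rho(\mu)$, which is
continuous in $\mu$.

Let $\mu=0$ and start from $x=1$. Client 2 does not move. For client 1,
\eqref{eq:rule} and \eqref{eq:psi} give $y_k\le1$, and then
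$y_k\ge1-\alpha k(k+1)/2\ge1-\alpha k^2$. More than $\ell/20$ integers $k$
satisfy $0\le k\le\ell/20$. For each of them $k<K$, $y_k\ge1/2$ and, by
\eqref{eq:psifacts}, $\psi_k\ge0.95\,\ell$. Hence
\[
y_K=1-\alpha\sum_k\psi_k(y_k)_+\le1-\frac{200}{\ell^2}\cdot\frac\ell{20}\cdot\frac{0.95\,\ell}{2}=-3.75,
\]
and $\rho(0)\le-1.375$. For small $\mu>0$ we have $f_1,f_2\in\FL$ and
$\rho(\mu)<-1$. A translation moves the starting point to the origin.

(ii) We have $\tau\mu\le\eta K\ell\mu\le200K/(\kappa\ell)\le1/2$, and
$0\le H_{kj}\le b_j$. Induction in \eqref{eq:rule} gives
$1-\tau\mu\le P_k(\mu)\le1$ for all $k\le K$.

(iii) Let $u_k,g_k$ be the differences of the iterates and gradients of two
local runs on the same loss. Put $Z=\sum_kb_k\ip{g_k}{u_k}$ and
$G=\sum_kb_k\|g_k\|^2$. By \eqref{eq:coco}, every term of $Z$ is nonnegative,
$Z\ge\mu\sum_kb_k\|u_k\|^2$, and $\eta\ell^2G\le Z/3$.

Define $z_k=u_0-\sum_{j<k}b_jg_j$, so that $z_0=u_0$ and $z_K=u_K$. For $k<K$,
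\eqref{eq:psi} gives $d_k:=u_k-z_k=b_k\sum_{j<k}\theta^{k-j}g_j$. We have
$b_k\le b_j\le\eta\ell$ for $j<k$. The Cauchy--Schwarz inequality thus yields
\[
\|d_k\|^2\le\eta\ell^2\sum_{j<k}\theta^{k-j}b_j\|g_j\|^2\le Z/3,\qquad
\sum_kb_k\|d_k\|^2\le\eta^2\ell^4G .
\]
Next,
\[
\|z_{k+1}\|^2=\|z_k\|^2-2b_k\ip{g_k}{u_k}+2b_k\ip{g_k}{d_k}+b_k^2\|g_k\|^2 .
\]
Summed over all $k$, the absolute values of the last two terms are at most
$2\eta\ell^2G+\eta\ell G\le Z$. Summing the identity from $0$, and from any
$k<K$, we get
\[
\|u_K\|^2\le\|u_0\|^2-Z,\qquad \|u_K\|^2\le\|z_k\|^2+Z\le2\|u_k\|^2+2Z .
\]
Average the second inequality with weights $b_k/\tau$. By \eqref{eq:psifacts},
$\tau\ge\eta\ell K/2=K/(6L\ell)$, so
\[
\|u_K\|^2\le\Big(2+\frac2{\mu\tau}\Big)Z\le\Big(2+\frac{12\kappa\ell}K\Big)Z .
\]
Together with the first inequality, this gives
$\|u_K\|^2\le\big(1-(3+12\kappa\ell/K)^{-1}\big)\|u_0\|^2$. Mixing does not
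increase distances, and (iii) follows.

\subsection{Proof of Proposition \ref{pr:avg}}
Let $u_k,g_k$ be the differences of two runs of one client, let
$p_k=u_{k+1}-u_k$, and put
\[
N_k=\Big\|u_k+\frac\theta{1-\theta}p_{k-1}\Big\|^2+\frac{\theta}{(1-\theta)^2}\|p_{k-1}\|^2 .
\]
Substituting $p_k=\theta p_{k-1}-\eta g_k$ gives the identity
\[
N_{k+1}-N_k=-\frac{2\eta}{1-\theta}\Big(\ip{g_k}{u_k}-\frac{\eta}{h_\infty}\|g_k\|^2\Big)
-\frac{2\theta}{(1-\theta)h_\infty}\big\|\eta g_k+(1-\theta)p_{k-1}\big\|^2 .
\]
If $\eta L\le h_\infty$, the first bracket is at least $(1-L'/L)\mu\|u_k\|^2$ by
\eqref{eq:coco}. Since $\|g_k\|\le L\|u_k\|$, the right side is at most $-cN_k$
for some $c>0$. Mixing both components with $W$ does not increase the sum of
these quadratic forms over the clients. So each round is a strict contraction.

For the second claim, identify $\RR^2$ with $\mathbb C$. Let $\phi=\pi/K$ and
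$u_k=e^{\mathrm ik\phi}$ for $-1\le k\le K$. This is a heavy-ball trajectory
with $\eta g_k=\lambda u_k$, where
$\lambda=(1-e^{\mathrm i\phi})(1-\theta e^{-\mathrm i\phi})$. We have
$\operatorname{Re}\lambda=(1+\theta)(1-\cos\phi)>0$ and
\[
\frac{|\lambda|^2}{\operatorname{Re}\lambda}=\frac{2(1+\theta^2-2\theta\cos\phi)}{1+\theta}
=h_\infty+\frac{4\theta(1-\cos\phi)}{1+\theta}<\eta L .
\]
Hence $\sigma_{L'}(g_k,u_k)>0$ for some $L'<L$, and Lemma~\ref{le:matrix} gives
matrices $A_k$ with $A_ku_k=g_k$. Take the losses of Lemma~\ref{le:clock} with
$A_{i,k}=A_k$, $\varphi_k=0$ and $R=2$. Start the clocks at $s^*$ with zero
momentum. In the notation of the proof of that lemma, the final clock momenta are
$S(P_K(a)-P_{K-1}(a))\zeta_i$, and their average is zero. Thus every round
starts from the same clock state, and \eqref{eq:sched} holds throughout. Give
all clients the $y$-state $(u_0,u_0-u_{-1})$. Since $u_K=-u_0$ and
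$u_{K-1}=-u_{-1}$, each round reverses its sign.

\section{A Numerical Example}\label{sec:num}
The MNIST experiments of \cite{sun} use $\theta=0.9$, and one local epoch over
3000 examples in batches of 50 has $K=60$ steps. We evaluate our bounds at these
values. The numbers below can be checked by hand. They describe the worst case
over strongly convex losses and make no prediction for neural networks.

A single client converges for $\eta L\le0.2$. Theorem~\ref{th:threshold}
guarantees convergence of DFedAvgM for $\eta L\le0.0107$. For the vector
\eqref{eq:test} we have $N=31$, and $9.57\le\psi_k\le10$ on its support.
Therefore
\[
h_{60}'\le\frac{0.9\cdot10\cdot4\sin^2(\pi/32)+0.1}{9.07}<0.05 .
\]
So both parts of Theorem~\ref{th:universal} apply on every graph throughout the
range $0.05\le\eta L\le0.2$. With averaged momentum, Proposition~\ref{pr:avg}
gives convergence for $\eta L\le0.0105$ and a cycle for $\eta L\ge0.0132$.

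Exponential divergence also occurs inside the single-client range. Take
\eqref{eq:hinge} with $\eta a=0.19$ and $\mu=0$. From $y_0=1$, client 1 computes
\[
y_1=0.81,\qquad y_2=0.4851,\qquad y_3=0.100521,\qquad y_4\approx-0.2647 .
\]
From then on its gradient is zero, and momentum carries it to
$y_{60}\approx-3.54$. Client 2 stays at $1$. Each round thus multiplies the
error by about $-1.27$, and the divergence persists for small $\mu>0$.

\section{Concluding Remarks}\label{sec:end}
For smooth, strongly convex clients with exact gradients, we characterized the
sequential fixed-coefficient local optimizers under which federated averaging
converges for all mixing matrices. For heavy-ball steps the threshold on every
graph is $\eta L=2(1-\theta)^2/(1+\theta)+\Theta(\theta/K^2)$. For $K\ge3$ the
dynamics can be arbitrary once $\eta L>h_K'$, and in the worst case local
momentum increases the number of rounds. Two questions remain open. For a fixed
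graph and a fixed $K\ge3$, we locate the threshold only between $h_K$ and
$h_K'$. The stepsize at which the iterates can become unbounded is determined
only up to a constant factor.

\begin{thebibliography}{99}

\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and
B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from
decentralized data,'' in \emph{AISTATS}, 2017.

\bibitem{sun} T. Sun, D. Li, and B. Wang, ``Decentralized federated averaging,''
arXiv:2104.11375, 2021.

\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of
iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, 1964.

\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, ``Global
convergence of the heavy-ball method for convex optimization,'' in
\emph{European Control Conference}, 2015.

\bibitem{yu} H. Yu, R. Jin, and S. Yang, ``On the linear speedup analysis of
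communication efficient momentum SGD for distributed non-convex optimization,''
in \emph{ICML}, 2019.

\bibitem{liu} W. Liu, L. Chen, Y. Chen, and W. Zhang, ``Accelerating federated
learning via momentum gradient descent,'' \emph{IEEE Trans. Parallel Distrib.
Syst.}, vol. 31, 2020.

\bibitem{mime} S. P. Karimireddy, M. Jaggi, S. Kale, M. Mohri, S. Reddi,
S. U. Stich, and A. T. Suresh, ``Breaking the centralized barrier for
cross-device federated learning,'' in \emph{NeurIPS}, 2021.

\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan, ``Momentum benefits
non-IID federated learning simply and provably,'' in \emph{ICLR}, 2024.

\bibitem{pathak} R. Pathak and M. J. Wainwright, ``FedSplit: An algorithmic
framework for fast federated optimization,'' in \emph{NeurIPS}, 2020.

\bibitem{malinovsky} G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, and
P. Richt\'arik, ``From local SGD to local fixed-point methods for federated
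learning,'' in \emph{ICML}, 2020.

\bibitem{versini} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of
decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.

\bibitem{charles} Z. Charles and K. Rush, ``Iterated vector fields and
conservatism, with applications to federated learning,'' in \emph{ALT}, 2022.

\bibitem{lessard} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of
optimization algorithms via integral quadratic constraints,'' \emph{SIAM J.
Optim.}, vol. 26, 2016.

\bibitem{goujaud} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable
non-accelerations of the heavy-ball method,'' \emph{Math. Program.}, 2025.

\bibitem{kliu} K. Liu, Q. Wu, Z. Sun, M. Chen, S. Li, and B. Qu, ``Sharp
initialization guarantees for the heavy-ball method,'' arXiv:2610.10369, 2026.

\bibitem{ugrinovskii} V. Ugrinovskii, I. R. Petersen, and I. Shames, ``Global
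convergence and asymptotic optimality of the heavy ball method for a class of
nonconvex optimization problems,'' \emph{IEEE Control Syst. Lett.}, vol. 6,
2022.

\bibitem{yuan} H. Yuan and T. Ma, ``Federated accelerated stochastic gradient
descent,'' in \emph{NeurIPS}, 2020.

\bibitem{attia} A. Attia and T. Koren, ``Algorithmic instabilities of
accelerated gradient descent,'' in \emph{NeurIPS}, 2021.

\bibitem{burrage} K. Burrage and J. C. Butcher, ``Stability criteria for
implicit Runge--Kutta methods,'' \emph{SIAM J. Numer. Anal.}, vol. 16, 1979.

\bibitem{crouzeix} M. Crouzeix, ``Sur la B-stabilit\'e des m\'ethodes de
Runge--Kutta,'' \emph{Numer. Math.}, vol. 32, 1979.

\bibitem{dahlquist} G. Dahlquist and R. Jeltsch, ``Generalized disks of
contractivity for explicit and implicit Runge--Kutta methods,'' Report
TRITA-NA-7906, Royal Institute of Technology, Stockholm, 1979.

\bibitem{sanz} J. M. Sanz-Serna and K. C. Zygalakis, ``Contractivity of
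Runge--Kutta methods for convex gradient systems,'' \emph{SIAM J. Numer. Anal.},
vol. 58, 2020.

\bibitem{smale} S. Smale, ``On the differential equations of species in
competition,'' \emph{J. Math. Biol.}, vol. 3, 1976.

\end{thebibliography}
\end{document}
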